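# From Feasibility to Overfitting: The Price of Degeneracy in Inverse Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual inverse linear programming (CILP) can be written as a convex feasibility problem and solved by alternating projections (POCS), which converge whether or not the linear program (LP) is degenerate. We ask how degeneracy affects the test error of the resulting model. Consider a linear cost model with $p$ parameters, an LP with $m$ variables, and $N$ noiseless decisions of degeneracy at most $r$. We prove that the worst-case expected test error of POCS is, up to absolute constants,
$$\min\Big\{1,\ \frac pN\Big(\kappa+\log\frac Np\Big)\Big\},$$
where $\kappa=(r+1)\log\frac{em}{r+1}$ for general LPs and $\kappa=\log m+\log^2(r+1)$ for network LPs. The upper bounds hold for every feasible model. The lower bounds hold for the model that POCS returns from zero initialization, and also for gradient descent and SGD. Three parameters suffice for these methods to memorize their training set. For the multi-output linear model with $dm$ parameters, we show that POCS can need order $dm^2$ examples, while the minimum-norm feasible model needs only order $dm$.

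## 1 Introduction

In inverse optimization, a learner observes solutions of an optimization problem and looks for an objective that explains them. In CILP, the problem is an LP whose cost vector depends on a context. The learner fits a map from contexts to costs and uses it to make decisions in new contexts.

Mishra, Raj and Vaswani (2024) describe the costs that explain a decision through the KKT conditions. This turns CILP into a convex feasibility problem, which they solve by POCS or by first-order methods. Unlike the method of Sun et al. (2023), theirs allows degenerate LPs. This matters because combinatorial LPs are often highly degenerate.

*Example 1*: In the shortest path LP on a connected graph, each node that the path avoids adds one zero-valued basic variable.

*Example 2*: In the $n\times n$ assignment LP, each of the $n!$ vertices has $n-1$ zero-valued basic variables.

The feasibility problem has many solutions, and the trajectory of the algorithm decides which one is returned. We therefore ask: *does the model returned by POCS generalize, and how many additional examples does degeneracy cost?* We answer both parts up to constant factors.

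**Contribution 1**: We bound the test error of every feasible model in terms of the degeneracy (Section 4). For the assignment LP, the factor $n\log n$ in bounds that count vertices becomes $\log^2 n$.

**Contribution 2**: We prove matching lower bounds for POCS, gradient descent (GD) and SGD (Section 5). With three parameters, these methods can have constant test error on $\Omega(m)$ examples.

**Contribution 3**: For the model $c=z\theta$ analyzed by Mishra et al., we show that POCS can need $\Omega(m)$ times as many examples as the minimum-norm solution of the same feasibility problem (Section 6).

## 2 Related Work

We compare our results with four lines of work and identify the techniques that we borrow.

**Arbitrary consistent models**: With $V$ possible decisions, every consistent linear model has error at most $\epsilon$ after $O(p\log V\log(1/\epsilon)/\epsilon)$ examples (Daniely et al., 2011; Daniely and Shalev-Shwartz, 2014). El Balghiti et al. (2019) also count vertices to obtain bounds for predict-then-optimize. Closest to our work, Daniely and Shalev-Shwartz construct feature maps for which an adversarially chosen consistent model needs $\Omega(p\log V/\epsilon)$ examples. Their proof does not concern a particular optimizer. Our lower bounds apply to standard optimizers on compact LPs, and our upper bounds can be exponentially smaller than $\log V$.

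**Fixed tie-breaking rules**: The feasible point of minimum Euclidean norm has expected error at most $p/(N+1)$ (Calafiore and Campi, 2005). Fatemi et al. (2026) establish tight $p/N$ rates for inverse optimization estimators that minimize a fixed convex function over the feasible set. Berger and Jungers (2025) show that such rules can generalize even when the constraints have infinite VC dimension. We show that POCS does not share these guarantees.

**Overfitting by gradient methods**: GD can overfit in stochastic convex optimization (Amir et al., 2021; Schliserman et al., 2024; Burla and Livni, 2026). We take from this literature the idea of making the iterate encode the sample. Those results concern a Lipschitz loss and use a dimension that grows with $N$. We measure decision errors and work in dimension three.

**Parametric optimization**: Our network upper bound uses the path-doubling idea of Gusfield (1980). We count sign patterns round by round, as in Bartlett et al. (1998), and count cells by their defining sets, as in Clarkson and Shor (1989). The LPs in Proposition 5.2 adapt deformed products (Amenta and Ziegler, 1999) and the parametric path and cut constructions of Carstensen (1983) and Mulmuley and Shah (2001). The main new step is a mechanism that makes the optimizer supply these LPs with a description of its own training set.

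## 3 Problem Formulation

We consider the LP $\min\{\langle c,x\rangle: Ax=b,\ x\ge0\}$ with $x\in\mathbb R^m$. The *degeneracy* of a vertex $x^*$ is $\operatorname{rank}A-|\operatorname{supp}x^*|$. The LP is a *network LP* if $A$ is the node–arc incidence matrix of a directed multigraph. Shortest path, transportation and bipartite perfect matching problems have this form.

Following Mishra et al., we use the KKT set with a margin, which we normalize to one:
$$C(x^*)=\{A^\top\nu+\bar c:\ \bar c_l=0\text{ if }x_l^*>0,\ \ \bar c_l\ge1\text{ if }x^*_l=0\}.$$
Let $\omega$ be the indicator vector of the zero coordinates of $x^*$. Let $T(x^*)=\{g:Ag=0,\ g_l\ge0\text{ if }x^*_l=0\}$ be the tangent cone. Since $x^*$ is a vertex, $\langle\omega,g\rangle>0$ for all nonzero $g\in T(x^*)$. Write $G(x^*)$ for the extreme rays of this cone, normalized by $\langle\omega,g\rangle=1$. By Farkas' lemma,
$$C(x^*)=\{c:\langle c,g\rangle\ge1\text{ for all }g\in G(x^*)\}.\tag{1}$$
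The vertex $x^*$ is the unique optimum for $c$ exactly when all these inner products are positive. Writing $\mathcal P$ for Euclidean projection, we have $\mathcal P_{C(x^*)}(c)-c\in T(x^*)$ for all $c$.

A context is a matrix $W\in\mathbb R^{m\times p}$, and the predicted cost is $W\theta$. This includes the *multi-output model* $c=z\theta$ of Mishra et al., where $z\in\mathbb R^{1\times d}$, $\theta\in\mathbb R^{d\times m}$ and $p=dm$. We observe $N$ independent examples $(W_i,x_i^*)$ from a distribution and define
$$\operatorname{err}(\theta)=\Pr\big[x^*\text{ is not the unique optimum for }W\theta\big].$$
The training error is denoted $\widehat{\operatorname{err}}(\theta)$. The distribution is *noiseless* if some $\theta^*$ has zero error. In that case, a multiple of $\theta^*$ is almost surely *feasible*, meaning that $W_i\theta\in C_i:=C(x_i^*)$ for all $i$.

POCS repeats the update
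$$\theta\leftarrow\arg\min_{\theta'}\sum_i\|W_i\theta'-\mathcal P_{C_i}(W_i\theta)\|^2,$$
using the minimum-norm solution in case of ties. GD and multi-pass SGD minimize $h(\theta)=\frac1{2N}\sum_i\operatorname{dist}^2(W_i\theta,C_i)$ with any constant step size in $(0,1/\max_i\|W_i\|^2]$. All three methods start at zero.

On feasible data, each method converges to a feasible point $\hat\theta$ (almost surely, for SGD). Each is also *Fejér monotone*: its distance to any feasible point never increases (see Bauschke and Borwein, 1996). The distance is Euclidean for GD and SGD. For POCS it is measured by $(\sum_i\|W_i\theta\|^2)^{1/2}$.

### 3.1 Challenge in Bounding the Test Error

Mishra et al. state an interpolation guarantee that does not depend on $N$. It uses the Polyak–Łojasiewicz (PL) constant $\lambda_{\min}(Z^\top Z/N)$, where $Z$ is the feature matrix. Their derivation bounds $\|Z^\top v\|$ from below by a multiple of $\|v\|$ for the residual $v$, which can fail when $N>d$.

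For example, take the LP $x_1+x_2=1$ and two examples with $x^*=(1,0)$ and scalar features $1$ and $\epsilon$. At $\theta=(0,1)$, we have $h(\theta)-\min h=(1-\epsilon)^2/8$ and $\|\nabla h(\theta)\|=O(\epsilon)$, although $\lambda_{\min}\ge1/2$. Our analysis therefore uses no PL constant.

## 4 Generalization Guarantees

We first bound the error of all models simultaneously. For $0\le r<m$, define
$$\kappa=\begin{cases}(r+1)\log\dfrac{em}{r+1}&\text{for general LPs},\\[2mm] \log m+\log^2(r+1)&\text{for network LPs}.\end{cases}$$

**Theorem 4.1.** *Suppose that the decisions have degeneracy at most $r$ and that $N\ge p$. With probability at least $1-\delta$, every $\theta\in\mathbb R^p$ satisfies*
$$\operatorname{err}(\theta)\le2\,\widehat{\operatorname{err}}(\theta)+O\Big(\frac{p(\kappa+\log(N/p))+\log(1/\delta)}N\Big).$$

The proof is in Appendix A. It uses the fact that detecting an error only requires *verifying* that a given vertex is optimal. For a network LP, this can be done with logarithmically many rounds of comparisons. The theorem allows noisy decisions and needs no bound on any norm.

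In the next section, we show that POCS attains this bound.

## 5 Reduction to Parametric Programming

We reduce lower bounds for POCS to the construction of LPs that recover a set from one real number. We then construct such LPs.

### 5.1 Reduction

A *decoder with $k$ items* consists of a nonempty polytope $Q=\{w\ge0:A'w=b'\}$ with $b'\ne0$, together with cost vectors $a_j,a_j'$ and weights $\beta_j\ge0$ for $j\in[k]$. Write
$$\psi(c)=\min_{w\in Q}\langle c,w\rangle,\qquad\lambda_S=\sum_{j\in S}\beta_j.$$
A set $S\subseteq[k]$ is *decoded* if
$$\psi(a_i+\lambda_Sa_i')<\psi(a_j+\lambda_Sa_j')\qquad\text{for all }i\in[k]\setminus S,\ j\in S.\tag{2}$$

**Proposition 5.1.** *Fix a decoder with $k$ items and $m'$ variables, and positive integers $N,p'$. There are an LP with $m'+6$ variables, a vertex $x^*$ of degeneracy $\operatorname{rank}A'-1$, and contexts $W_{ij}$ with $3p'$ columns, indexed by $i\in[p']$ and $j\in[k+1]$, such that:*

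1. *Some $\theta^*$ satisfies $W_{ij}\theta^*\in C(x^*)$ for all $i,j$.*
2. *Run POCS on any $N$ examples of the form $(W_{ij},x^*)$. Suppose that the indices $j$ observed with a given $i$ form the set $S\cup\{k+1\}$, where $S$ is decoded. Then $x^*$ is not optimal for $W_{ij}\hat\theta$ for any $j\in[k]\setminus S$.*

*The second claim also holds for GD, and with probability at least $1/2$ for SGD. If $Q$ is the path polytope of an acyclic digraph, the LP is a shortest path problem.*

The proof is in Appendix B. Each value of $i$ has its own block of three parameters. The examples push the first parameter through thresholds at widely separated scales. While item $j$ pushes, it also adds about $\beta_j$ to the second parameter, regardless of how often it was sampled. The second parameter therefore ends near $\lambda_S$. The third rises just enough to fit the observed items, which by (2) is too little for the others.

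### 5.2 Constructing Decoders

**Proposition 5.2.** *Let $\ell\ge1$ and let $B\ge2$ be a power of two. The following decoders exist, and in (a)–(c) every set is decoded.*

- *(a) A decoder with $\ell\log_2B$ items, $3\ell$ equations and $3\ell B$ variables.*
- *(b) A decoder with $\ell\log_2B$ items on an acyclic digraph with at most $4^\ell B$ nodes and $4^\ell B^2$ arcs. For $\ell=1$, the graph consists of $B$ parallel arcs.*
- *(c) A decoder with $\ell$ items and $O(\ell^2)$ variables for which $[A'\ b']$ is totally unimodular.*
- *(d) For every $k$, a decoder on a single arc with $k$ items that decodes all sets of size $k-1$.*

The proof is in Appendix C. In Appendix D, we combine the two propositions to obtain our main result.

**Theorem 5.3.** *There is an absolute constant $m_0$ such that the following holds for $m\ge m_0$, $0\le r<m$ and $N\ge p\ge3$. Take the supremum over LPs with at most $m$ variables and noiseless distributions with decisions of degeneracy at most $r$. For each of POCS, GD and SGD,*
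$$\sup\ \mathbb E[\operatorname{err}(\hat\theta)]=\Theta\Big(\min\Big\{1,\frac pN\Big(\kappa+\log\frac Np\Big)\Big\}\Big).$$
*This holds over general LPs and over network LPs, with the respective values of $\kappa$. Over totally unimodular LPs of unrestricted degeneracy, the supremum is $\Omega(\min\{1,p\sqrt m/N\})$.*

Thus a small constant error takes $\Theta(p\log m)$ examples for non-degenerate LPs, $\Theta(p\log^2m)$ for network LPs, and $\Theta(pm)$ in general. The last statement shows that the network rate is not a consequence of total unimodularity.

## 6 The Multi-output Model

The preceding instances share parameters between cost coordinates. The multi-output model has no such sharing, and it already has at least $m$ parameters. Nevertheless, degeneracy costs a further factor of $m$.

**Theorem 6.1.** *Let $d\ge3$, $m\ge m_0$ and $N\ge dm$. There are a bounded LP with at most $m$ variables and a noiseless distribution for the model $c=z\theta$ on which POCS has*
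$$\mathbb E[\operatorname{err}(\hat\theta)]=\Omega\big(\min\{1,dm^2/N\}\big).$$

The proof, in Appendix E, lets $\Theta(dm)$ blocks of parameters use a single decoder with $\Theta(m)$ items. By Theorem 4.1, the rate is tight for $N\le2^m$. On the same data, the minimum-norm feasible model has expected error at most $dm/(N+1)$.

## 7 Discussion

Degeneracy does not prevent POCS from converging, but it can multiply its sample complexity by the size of the LP. Selecting the minimum-norm feasible point removes this cost. For network LPs, the cost is polylogarithmic whichever feasible point is selected.

The lower bounds are worst-case statements about the limit of the iterates. The instances depend on $N$ and have coefficients of very different magnitudes, so convergence is slow. Two questions remain open: (1) how much early stopping reduces the price of degeneracy, and (2) whether the factor $\log^2m$ is necessary for network LPs in the multi-output model.

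## References

- Amenta, N. and Ziegler, G. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.
- Amir, I., Koren, T. and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
- Anthony, M. and Shawe-Taylor, J. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
- Bartlett, P., Maiorov, V. and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- Bauschke, H. and Borwein, J. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 1996.
- Berger, G. and Jungers, R. PAC learnability of scenario decision-making algorithms. arXiv:2501.08887, 2025.
- Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization. arXiv:2602.08350, 2026.
- Calafiore, G. and Campi, M. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.
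- Carstensen, P. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.
- Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
- Daniely, A., Sabato, S., Ben-David, S. and Shalev-Shwartz, S. Multiclass learnability and the ERM principle. *COLT*, 2011.
- Daniely, A. and Shalev-Shwartz, S. Optimal learners for multiclass problems. *COLT*, 2014.
- El Balghiti, O., Elmachtoub, A., Grigas, P. and Tewari, A. Generalization bounds in the predict-then-optimize framework. *NeurIPS*, 2019.
- Fatemi, P., Maskan, H., Sra, S. and Mohajerin Esfahani, P. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
- Gusfield, D. *Sensitivity analysis for combinatorial optimization*. PhD thesis, UC Berkeley, 1980.
- Mishra, S., Raj, A. and Vaswani, S. From inverse optimization to feasibility to ERM. *ICML*, 2024.
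- Mulmuley, K. and Shah, P. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 2001.
- Schliserman, M., Sherman, U. and Koren, T. The dimension strikes back with gradients. arXiv:2401.12058, 2024.
- Sun, C., Liu, S. and Li, X. Maximum optimality margin. *ICML*, 2023.

# Supplementary Material

**Organization of the Appendix.** Appendix A proves the upper bound. Appendices B and C give the reduction and the decoders. Appendices D and E prove the lower bounds.

## A Proof of Theorem 4.1

An *optimality test* for a vertex $x^*$ proceeds in rounds. Round $a$ reveals the signs, in $\{-,0,+\}$, of at most $m_a\ge1$ linear forms in $c$. The forms may depend on the answers in earlier rounds. The full sequence of answers, called the *transcript*, must determine whether $x^*$ is the unique optimum. The costs that produce a given transcript form a convex set.

**Lemma A.1.** *All vertices of degeneracy at most $r$ have tests with common bounds $m_a$ satisfying $\sum_a\log(2em_a)=O(\kappa)$.*

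*Proof.* Let $J$ be the set of zero coordinates of $x^*$. The columns of $A$ outside $J$ are independent. Hence $g\mapsto g_J$ identifies $T(x^*)$ with a cone $\{w\ge0:\bar Aw=0\}$, where $\operatorname{rank}\bar A\le r$. An extreme ray of this cone has at most $r+1$ nonzero entries and is determined by its support. Thus $|G(x^*)|\le(em/(r+1))^{r+1}$. For general LPs, one round queries $\langle c,g\rangle$ for all $g\in G(x^*)$.

For a network LP, the support of $x^*$ is a forest. Choose node potentials, linear in $c$, whose reduced costs vanish on this forest, and contract its trees. The cone above is the cone of nonnegative circulations in the contracted graph. So $x^*$ is the unique optimum exactly when every directed cycle of that graph has positive reduced cost. Its incidence matrix has rank at most $r$, so only $n\le2r$ nodes meet arcs that are not loops.

The first round compares all reduced costs with zero and with each other, using at most $m^2$ forms. This checks the loops and selects a cheapest arc among parallel arcs. If $r=0$, we are done.

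Otherwise, discard the loops. Let $D_s(u,v)$ be the least cost of a nonempty walk from $u$ to $v$ with at most $s$ arcs. Then
$$D_{2s}(u,v)=\min\Big\{D_s(u,v),\ \min_w\big(D_s(u,w)+D_s(w,v)\big)\Big\}.$$
Given the transcript so far, the finite entries of $D_s$ are known linear forms. One round of at most $(n+1)^4$ comparisons therefore determines the forms for $D_{2s}$. After $O(\log(r+1))$ rounds we have $s\ge n$, and a final round checks whether the diagonal is positive. The total is $O(\log m+\log^2(r+1))$. ∎

**Lemma A.2.** *On any $N'\ge p$ examples, the number of joint transcripts as $\theta$ ranges over $\mathbb R^p$ is at most $\binom{N'}p\prod_a(2em_a)^p$.*

*Proof.* A family of $n\ge p$ linear forms on $\mathbb R^p$ has at most $\sum_{i\le p}2^i\binom ni\le(2en/p)^p$ sign patterns. Applying this in each round shows that $p$ examples have at most $\prod_a(2em_a)^p$ joint transcripts.

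For $N'$ examples, choose one parameter for each joint transcript. Let $K_{i,\tau}$ be the convex hull of the chosen parameters that produce transcript $\tau$ on example $i$. This set is compact, and all its points produce $\tau$.

Given a joint transcript $(\tau_i)$, let $v$ be the minimum-norm point of the nonempty set $\bigcap_iK_{i,\tau_i}$. Apply Helly's theorem to these sets together with the open ball of radius $\|v\|$ about zero. It shows that $v$ is already the minimum-norm point of the intersection of some $p$ of the sets. Those $p$ indices and their transcripts determine $v$, and $v$ determines all the $\tau_i$. The count follows. ∎

Let $\Pi(N')$ be the maximum number of error patterns on $N'$ examples. The lemmas give $\log\Pi(2N)=O(p(\kappa+\log(N/p)))$. The relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that, with probability at least $1-\delta$, all $\theta$ satisfy
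$$\operatorname{err}(\theta)-\widehat{\operatorname{err}}(\theta)\le2\sqrt{\operatorname{err}(\theta)\,\Delta},\qquad\Delta=\frac{\log(4\Pi(2N)/\delta)}N.$$
This implies $\operatorname{err}(\theta)\le2\,\widehat{\operatorname{err}}(\theta)+4\Delta$. ∎

## B Proof of Proposition 5.1

### B.1 Construction

Add an item $k+1$ with $\beta_{k+1}=0$ and $a'_{k+1}=0$. Take $a_{k+1}$ to be a large multiple of the all-ones vector $\mathbf 1$. Since $0\notin Q$, inequality (2) then holds for all $j\in S^+:=S\cup\{k+1\}$. After multiplying all cost vectors by a large constant, every decoded $S$ satisfies
$$\psi(a_i+\lambda_Sa'_i)<\min_{j\in S^+}\psi(a_j+\lambda_Sa'_j-\mathbf 1)\qquad(i\in[k]\setminus S).\tag{3}$$

Define the convex piecewise affine functions
$$\Phi_j(s,\lambda)=K_1s+K_2\lambda-\psi(sa_j+\lambda a'_j-\mathbf 1).$$
Choose $K_2$ and then $K_1$ so large that each $\Phi_j$ is nondecreasing in both arguments and
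$$\Phi_j(0,2\lambda_{[k]})\le\Phi_j(1,0).\tag{4}$$
Note that $\Phi_j(0,0)>0$. Let $K$ bound the norm of $(\langle a_j,w\rangle-K_1,\langle a'_j,w\rangle-K_2)$ over all $j$ and all $w\in Q$.

The LP has nonnegative variables $w,x_0,\dots,x_5$ and constraints
$$A'w+x_0b'=b',\qquad x_1+x_2=1,\qquad x_3=x_4=x_5=1.\tag{5}$$
Let $x^*$ have $w=0$, $x_2=0$ and all other entries one. Its degeneracy is $\operatorname{rank}A'-1$. The first constraint defines a pyramid over $Q$. In the coordinates $(x_0,w)$, its tangent cone at the apex is $\{\mu(-1,w):\mu\ge0,\ w\in Q\}$.

If $Q$ is a path polytope, then $x_0$ is a direct arc from source to sink. The other variables are two parallel arcs and three single arcs, attached in series. So (5) is a shortest path LP.

For a parameter $u=(y,\lambda,t)$ and large numbers $R,M$, put $s=y/R^{k+1}$ and $\mathbf n_j=(1,\beta_jR^{-j})$. Define the cost $c=W_ju$ by
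$$c_w=sa_j+\lambda a_j',\qquad c_0=K_1s+K_2\lambda-Rt,$$
$$c_1=0,\qquad c_2=R^{-j}\langle\mathbf n_j,(y,\lambda)\rangle,\qquad(c_3,c_4,c_5)=Mu.$$
By (1), $C=C(x^*)$ is the product of $\{c_0\le\psi(c_w-\mathbf 1)\}$, $\{c_2-c_1\ge1\}$ and $\mathbb R^3$. Hence $\Theta_j:=\{u:W_ju\in C\}$ is described by
$$(y,\lambda)\in H_j:=\{\langle\mathbf n_j,\cdot\rangle\ge R^j\},\qquad Rt\ge\Phi_j(s,\lambda).$$
For large $t$, the point $(R^{k+1},0,t)$ lies in every $\Theta_j$. We let $W_{ij}$ apply $W_j$ to the $i$-th block of three parameters. This proves the first claim.

### B.2 The Continuous-time Dynamics

Fix a decoded set $S$ and multiplicities $1\le N_j\le N$ for $j\in S^+$. Consider two flows started at zero:
$$\dot u=\sum_{j\in S^+}N_jW_j^\top\big(\mathcal P_C(W_ju)-W_ju\big),\tag{6}$$
$$\dot u=\sum_{j\in S^+}N_jR^{-2j}\big(\mathcal P_{\Theta_j}(u)-u\big).\tag{7}$$
The second is needed in Appendix E. Neither depends on $M$. Both are gradient flows of smooth convex functions with minimizer set $\bigcap_{j\in S^+}\Theta_j$, so each converges to a point $u_\infty$ of that set.

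**Lemma B.1.** *Let $R$ be sufficiently large in terms of the decoder and $N$. For either flow and every $i\in[k]\setminus S$, the vertex $x^*$ is not optimal for $W_iu_\infty$.*

*Proof.* All $o(1)$ terms refer to $R\to\infty$ and are uniform in time.

*Step 1: form of the dynamics.* We claim that there are constants $\alpha_j\in[1/2,N]$ for which the following hold, where
$$f_j=\alpha_jR^{-2j}\big(R^j-\langle\mathbf n_j,(y,\lambda)\rangle\big)_+.$$

- (i) $\dot t\ge0$ and $\|(\dot y,\dot\lambda)-\sum_{j\in S^+}f_j\mathbf n_j\|\le K\dot t/R$.
- (ii) $\dot t=0$ if, for every $j\in S^+$, the inequality $Rt\ge\Phi_j$ holds both at $(y,\lambda)$ and at $\mathcal P_{H_j}(y,\lambda)$.

For (6), the factor $\{c_2-c_1\ge1\}$ contributes $f_j\mathbf n_j$ with $\alpha_j=N_j/2$. The residual in the pyramid factor is $\mu(-1,w)$ with $\mu\ge0$ and $w\in Q$. For each copy of the example, it adds $\mu R$ to $\dot t$ and a vector of norm at most $K\mu$ to $(\dot y,\dot\lambda)$. It vanishes when $Rt\ge\Phi_j(s,\lambda)$.

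For (7), the optimality conditions of the projection give
$$\mathcal P_{\Theta_j}(u)-u=\gamma(\mathbf n_j,0)+\mu(-\phi,R),\qquad\gamma,\mu\ge0,\quad\|\phi\|\le K.$$
By complementary slackness, the first two coordinates of $\mathcal P_{\Theta_j}(u)$ equal $\mathcal P_{H_j}((y,\lambda)-\mu\phi)$. This point is within $K\mu$ of $\mathcal P_{H_j}(y,\lambda)$, which gives (i) with $\alpha_j=N_j/\|\mathbf n_j\|^2$. If $(\mathcal P_{H_j}(y,\lambda),t)$ lies in $\Theta_j$, then it is the projection. This gives (ii).

*Step 2: upper bounds.* Let $I_j$ be the integral of $f_j$ up to the current time. By (i),
$$\Big\|(y,\lambda)-\sum_jI_j\mathbf n_j\Big\|\le Kt/R.\tag{8}$$
Consider the maximal time interval on which $t\le1$. On it, $\lambda\ge-1$ and $y\ge I_j-1$, so $\langle\mathbf n_j,(y,\lambda)\rangle\ge I_j-2$. Thus $f_j$ vanishes whenever $I_j\ge R^j+2$. It follows that
$$I_j\le R^j+2,\qquad s\le1+o(1),\qquad\lambda\le\lambda_S+o(1).\tag{9}$$

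If $(y,\lambda)\notin H_j$, projection onto $H_j$ adds a multiple of $\mathbf n_j$ with coefficient at most $R^j+2$. For $j\le k$, the projected point has $s=o(1)$ and second coordinate at most $2\lambda_{[k]}+o(1)$. For $j=k+1$, it has $s=1$ and an unchanged second coordinate.

By monotonicity and (4), both values of $\Phi_j$ in (ii) are therefore at most $\Phi_j(1,\lambda_S)+o(1)$. Since $t$ starts at zero,
$$Rt\le\max_{j\in S^+}\Phi_j(1,\lambda_S)+o(1).\tag{10}$$
In particular $t\le1/2$ for large $R$. So the interval is $[0,\infty)$, and (9) and (10) hold at all times.

*Step 3: each observed item contributes its weight.* Fix $j\in S^+$. Since the limit satisfies the constraint $H_j$, there is a first time $\tau$ at which $\langle\mathbf n_j,(y,\lambda)\rangle=(1-R^{-1/2})R^j$. Up to that time,
$$f_j\ge\tfrac12R^{-j-1/2},\qquad f_i\le2NR^{-j-1}\quad(i>j).$$
Hence $I_i(\tau)\le4NR^{-1/2}I_j(\tau)=o(R^j)$ for $i>j$. For $i<j$, (9) also gives $I_i(\tau)=o(R^j)$.

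As $\lambda$ is bounded, $y(\tau)=(1-o(1))R^j$. By (8), $I_j(\tau)=(1-o(1))R^j$. Together with (9), this gives $I_j(\infty)=(1+o(1))R^j$. Using (8) again, the limit has $s=1+o(1)$ and $\lambda=\lambda_S+o(1)$.

*Step 4: unobserved items.* Let $i\in[k]\setminus S$ and $c=W_iu_\infty$. Step 3 and (10) give
$$c_0-\psi(c_w)\ge\min_{j\in S^+}\psi(a_j+\lambda_Sa_j'-\mathbf 1)-\psi(a_i+\lambda_Sa'_i)-o(1).$$
By (3), this is positive for large $R$. Some point of $Q$ is then strictly cheaper than the apex. ∎

### B.3 From the Flow to the Algorithms

Fix $R$ as in Lemma B.1. The algorithms act on each block separately. In a block with $n$ examples, a POCS step equals the right side of (6) multiplied by $(nM^2I+E)^{-1}$, where $E$ does not depend on $M$. As $M\to\infty$, this is an Euler scheme with step $1/(nM^2)$ and a preconditioner tending to $I$. The vector field is Lipschitz, so the scheme converges to (6) on bounded time intervals.

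Given $\eta>0$, choose a time at which the flow is within $\eta$ of $u_\infty$. For large $M$, some iterate is within $2\eta$ of $u_\infty$. The point $u_\infty$ is feasible, and the POCS norm tends to the Euclidean norm after rescaling. Fejér monotonicity therefore keeps all later iterates within $3\eta$ of $u_\infty$. So the POCS limit tends to $u_\infty$ as $M\to\infty$.

GD and SGD have step size at most $M^{-2}$, and the same argument applies. For SGD, the iterates are bounded by Fejér monotonicity. The accumulated noise over a bounded time interval is then a martingale with variance $O(M^{-2})$, so the convergence holds in probability.

Non-optimality of $x^*$ is an open condition, and there are finitely many training sets of size $N$. One sufficiently large $M$ therefore works for all of them. ∎

## C Proof of Proposition 5.2

In (a)–(c), the items are pairs $(i,a)$ with $i\in[\ell]$ and $0\le a<\log_2B$. Set $\gamma_i=(8B)^{-i}$ and $\beta_{(i,a)}=2^a\gamma_i$. Then $\lambda_S=\sum_i\sigma_i\gamma_i$, where the digit $\sigma_i\in\{0,\dots,B-1\}$ has bit $a$ equal to one exactly when $(i,a)\in S$. The remainder
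$$\rho_i=\Big(\lambda_S-\sum_{l<i}\sigma_l\gamma_l\Big)\Big/\gamma_i$$
lies in $[\sigma_i,\sigma_i+1/4]$. Consequently, every integer $\sigma$ satisfies
$$(\sigma^2-2\sigma\rho_i)-(\sigma_i^2-2\sigma_i\rho_i)\ge|\sigma-\sigma_i|/2.\tag{11}$$

**(a)** We specify the dual LP, with free variables $\nu_i,\nu_i',\nu_i''$ for $i\in[\ell]$. Put $\tilde\rho_i=(\lambda-\sum_{l<i}\gamma_l(\nu'_l-\nu_l))/\gamma_i$. For item $j$, maximize $\sum_i\epsilon^i(\nu_i+\nu_i'+\nu_i'')$ subject to
$$\nu_i\le4(\sigma^2-2\sigma\tilde\rho_i),\qquad\nu'_i\le4(\sigma^2-2\sigma\tilde\rho_i)+\sigma,\qquad\nu''_i\le4(\sigma^2-2\sigma\tilde\rho_i)+\chi_j(i,\sigma)$$
for all $i\in[\ell]$ and $\sigma\in\{0,\dots,B-1\}$. Here $\chi_j(i,\sigma)$ is bit $a$ of $\sigma$ if $j=(i,a)$, and is zero otherwise. This LP has the form $\max\{\langle b',\nu\rangle:A'^\top\nu\le a_j+\lambda a'\}$, with $A'$ and $b'$ independent of $j$.

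Each variable of level $i$ is bounded above by a Lipschitz function of the variables of lower levels. Call the solution that meets all these bounds *greedy*. For any feasible solution, let $\delta_i\ge0$ be the total slack of the three variables of level $i$. By induction, their upper bounds differ from the greedy ones by at most $\Lambda\sum_{l<i}\delta_l$, where $\Lambda$ depends only on $A'$. The objective therefore exceeds the greedy objective by at most
$$\sum_i\epsilon^i\Big(3\Lambda\sum_{l<i}\delta_l-\delta_i\Big),$$
which is nonpositive for small $\epsilon$. So the greedy solution is optimal for every right-hand side. By duality, $Q$ is nonempty and bounded, and the optimal value is $\psi$.

At $\lambda=\lambda_S$, induction and (11) show that $\tilde\rho_i=\rho_i$, that all three bounds of level $i$ are tightest at $\sigma=\sigma_i$, and that $\nu_i'-\nu_i=\sigma_i$. For $j=(i,a)$, the value is thus $\epsilon^i\mathbf 1[j\in S]$ plus a term independent of $j$. This proves (2).

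**(b)** We identify paths with words of length $2^\ell-1$ over $\{0,\dots,B-1\}$. A node records the number of letters read and their sum, which we call the *height*. An arc reads one letter. All nodes of the last layer are merged into a sink. This graph has the stated size.

Define the words $\pi^1=(\sigma_1)$ and $\pi^{i+1}=(\pi^i,\sigma_{i+1},\pi^i)$. For $l\le i$, position $2^{l-1}$ of $\pi^i$ holds $\sigma_l$. Call a function $F(v;\pi)$ of a starting height and a word *additive* if it is a sum of one term per letter. Each term must be affine in $\lambda$ and depend otherwise only on the position, the current height and the letter.

We claim that for all $i$ and $V$ there is an additive $F_i$ on words of length $2^i-1$ with the following property. For every $S$ and every integer $0\le v\le V$, at $\lambda=\lambda_S$ the unique minimizer of $F_i(v;\cdot)$ is $\pi^i$, and the minimum does not depend on $v$.

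By (11), $F_1(v;\sigma)=\gamma_1\sigma^2-2\sigma\lambda$ has this property. For the inductive step, take $F_i$ for starting heights up to $V+2^iB$. Define the additive function
$$U(v;\pi)=\sum_{l\le i}\gamma_l\,\pi_{2^{l-1}}\Big(v+\sum_{a<2^{l-1}}\pi_a\Big).$$
For a word $(\pi,\sigma,\pi')$, let $v'=v+\sum_a\pi_a+\sigma$ be the height at which $\pi'$ starts. Set
$$F_{i+1}(v;\pi,\sigma,\pi')=L\big[F_i(v;\pi)+F_i(v';\pi')\big]+\gamma_{i+1}\sigma^2-2\sigma\lambda+2U(v';\pi')-2U(v;\pi).$$

There are finitely many sets, heights and words. So for large $L$, every minimizer has $\pi=\pi'=\pi^i$. The bracket is then independent of $v$ and $\sigma$, and
$$U(v';\pi^i)-U(v;\pi^i)=(v'-v)\sum_{l\le i}\gamma_l\sigma_l.$$
Hence $F_{i+1}$ equals $\gamma_{i+1}(\sigma^2-2\sigma\rho_{i+1})$ plus a term independent of $v$ and $\sigma$. The claim follows from (11).

Use $F_\ell(0;\cdot)$ as the path cost. For item $j=(i,a)$, add $\epsilon$ to each arc at position $2^{i-1}$ whose letter has bit $a$ equal to one. For small $\epsilon$, the optimal path is unchanged and its cost increases by $\epsilon\mathbf 1[j\in S]$. This proves (2).

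**(c)** Take $B=2$. Over $w_i,\bar w_i\in\{0,1\}$, minimize
$$\sum_i\epsilon^i\Big[w_i\Big(\frac{\gamma_i}2+\sum_{l<i}\gamma_l(1-\bar w_l)-\lambda\Big)+\bar w_i\Big(\lambda-\frac{\gamma_i}2-\sum_{l<i}\gamma_lw_l\Big)\Big].$$
At $\lambda=\lambda_S$, compare any assignment with $w_i=\sigma_i$, $\bar w_i=1-\sigma_i$. A first deviation at level $i$ costs at least $\epsilon^i\gamma_i/4$ and saves $O(\epsilon^{i+1})$ at later levels. So for small $\epsilon$ this assignment is the unique minimizer. For item $(i,0)$, add a sufficiently small positive cost to $w_i$, which gives (2).

Every product has a negative coefficient. We may therefore replace it by a nonnegative variable bounded above by both factors. Add slack variables for these bounds and for $w_i,\bar w_i\le1$. After deleting the slack columns and negating $b'$, each row of $[A'\ b']$ has exactly two nonzero entries, $+1$ and $-1$. The matrix is thus totally unimodular, and the LP relaxation is exact.

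**(d)** Take $Q=\{1\}$, $\beta_j=j$ and $a_j+\lambda a'_j=j^2-2j(\lambda_{[k]}-\lambda)$. If $S=[k]\setminus\{i\}$, the value for item $j$ is $(j-i)^2-i^2$. This is uniquely minimized at $j=i$. ∎

## D Proof of Theorem 5.3

A feasible point has zero training error. The upper bounds follow by integrating Theorem 4.1 over $\delta$. For the lower bounds, apply Proposition 5.1 with $p'=\lfloor p/3\rfloor$ blocks, each of total probability $1/p'$. For SGD, the bounds below lose a factor of two.

**The term $\kappa$.** Suppose that every set is decoded. Give each example $(i,j)$ with $j\le k$ probability $q=\min\{1/(2p'k),1/(2N)\}$. Give the rest of each block's probability to $(i,k+1)$.

A fixed example with $j\le k$ is unobserved with probability at least $1/2$. Conditionally on this, $(i,k+1)$ is observed with probability at least $1-e^{-N/(2p')}\ge1/2$. When both events occur, the model errs on $(i,j)$. Hence
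$$\mathbb E[\operatorname{err}(\hat\theta)]\ge\frac{p'kq}4=\frac18\min\Big\{1,\frac{p'k}N\Big\}.\tag{12}$$
We now choose the decoder.

- Part (b) with $\ell=1$ and the largest $B\le m-6$ gives a network LP with degeneracy zero and $k=\Omega(\log m)$. This suffices for both classes when $r<22$.
- For network LPs with $r\ge22$, use (b) with $B=2^\ell$ and the largest $\ell$ such that $16^\ell+6\le r$. Then $k=\ell^2=\Omega(\log^2(r+1))$.
- For general LPs with $r\ge22$, use (a) with $\ell=\min\{\lfloor(r+1)/3\rfloor,\lfloor m/12\rfloor\}$ and the largest $B\le m/(6\ell)$. Then $k=\Omega((r+1)\log(em/(r+1)))$.
- Part (c) makes (5) totally unimodular and gives $k=\Omega(\sqrt m)$.

**The term $\log(N/p)$.** We may assume that $N/p'$ exceeds a large constant, since otherwise $\kappa$ dominates this term. Use (d), which gives a network LP with seven variables and degeneracy zero. Set $k=\lfloor\sqrt{N/p'}\rfloor$ and define $q$ by $(1-q)^N=1/(2k)$. Then $q=\Theta(\log(2k)/N)$ and $(k+1)q\le1/p'$.

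Give each example with $j\le k$ probability $q$, so that $(i,k+1)$ has probability at least $q$. A fixed example with $j\le k$ is the only unobserved one in its block with probability at least
$$(1-q)^N-k(1-q)^{2N}=\frac1{4k}.$$
The expected error is therefore at least $p'q/4=\Omega((p/N)\log(N/p))$.

For each class, the largest of these bounds is within a constant factor of their sum. ∎

## E Proof of Theorem 6.1

We first show that the POCS limit is stable under perturbations of the data.

**Lemma E.1.** *Consider POCS for $c=z\theta$ with sets $C_i=\{c:\langle c,g\rangle\ge1\ \forall g\in G_i\}$, where the lists $G_i$ have fixed finite lengths. The limit $\hat\theta$ is continuous in the data $(z_i,G_i)_i$ at every feasible instance with $Z^\top Z$ invertible.*

*Proof.* Doubling a feasible point makes all inequalities strict. So the projections, and hence each fixed iterate, are continuous in the data at such an instance. Given $\eta>0$, choose an iterate within $\eta$ of $\hat\theta$. For nearby data, the corresponding iterate is within $2\eta$ of $\hat\theta$, and $(1+\eta)\hat\theta$ is still feasible. Fejér monotonicity with respect to this point keeps all later iterates within $O(\eta)$ of $\hat\theta$. ∎

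**The LP.** Take decoder (a) with $B=2$ and $k$ items. Let $P_0$ be the polytope (5) without $x_3,x_4,x_5$. Keep $x^*$, $W_j$ and $\Theta_j$ with those coordinates removed, and fix $R$ as in Lemma B.1.

The new LP has variables $x\in P_0$ and $\zeta,\xi_1,\dots,\xi_k\in\mathbb R^3$. It also has two probability vectors $(v_0,\dots,v_k)$ and $(v'_1,\dots,v'_{k+1})$, which we call *selectors*. With $\xi_0:=0$, the constraints are
$$\|\zeta-R^jW_j^\top(x-x^*)\|_\infty\le1-v_j',\qquad\|\xi_i-\zeta\|_\infty\le1-v_i,\qquad\|\xi_i\|_\infty\le v_i$$
for $j\in[k+1]$ and $0\le i\le k$. Shift the coordinates of $\zeta,\xi_1,\dots,\xi_k$ by $2$ and add slack variables. This gives a bounded LP in standard form with $\Theta(k)$ variables. We can thus take $k=\Theta(m)$ with $k\le m/8$.

Let $\bar x_{ij}$ be the point with $v_i=v'_j=1$, $x=x^*$ and $\zeta=\xi=0$. On the face $v_i=v_j'=1$, all variables are affine functions of $x$, so $\bar x_{ij}$ is a vertex.

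For $i\ge1$, this face is a copy of $P_0$ near $\bar x_{ij}$. Its edge directions correspond to $g\in G(x^*)$. Such an edge changes $\xi_i$ by $R^jW_j^\top g$. It leaves unchanged the other $\xi$ variables and all the added slacks that are zero at $\bar x_{ij}$. For $i=0$, the face is a single point, because $W_j^\top(x-x^*)=0$ and $\Theta_j\ne\emptyset$ force $x=x^*$.

Finally, rescale the $\xi$ variables by $\epsilon'$. Call the remaining non-selector variables *auxiliary*, and rescale them by $\epsilon'\epsilon$. By (1), an edge within the face contributes the inequality
$$\langle c_{\xi_i},R^jW_j^\top g\rangle+\epsilon\langle c_{\rm aux},g_{\rm aux}\rangle\ge\epsilon\tag{13}$$
to $C(\bar x_{ij})$, where $g_{\rm aux}$ does not depend on $\epsilon$ or $\epsilon'$. Every other edge moves the selectors. As $\epsilon'\to0$, its normalized direction converges to a nonzero tangent direction of the two selector simplices, with all other components zero.

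**The examples.** First let $d=3$. For $i\in[k]$ and $j\in[k+1]$, example $(i,j)$ has features $z=R^{-j}(1,\delta i,\delta j)$ and decision $\bar x_{ij}$. Three *extra* examples have features $(M,0,0)$, $(0,-1,-2)$ and $(0,-2,-1)$, and decision $\bar x_{01}$.

For $\delta>0$, the linear costs
$$c_{v_i}=i^2z_1-2iz_2/\delta,\qquad c_{v'_j}=j^2z_1-2jz_3/\delta$$
make the selector values of every example uniquely optimal over the two simplices.

**The dynamics.** Consider a training set that contains the three extra examples. At $\epsilon'=0$, each KKT set is the product of a set of selector costs and the set defined by (13). The selector system is feasible, and POCS updates the two groups of columns of $\theta$ separately.

In the non-selector columns, divide $\theta$ by $\epsilon$. This replaces the right side of (13) by $1$. Now set $\epsilon=\delta=0$ in that system. Let $u_i\in\mathbb R^3$ be the part of the first row of $\theta$ in the columns of $\xi_i$. Example $(i,j)$ requires exactly that $u_i\in\Theta_j$, and the extra examples require nothing. So the system is feasible.

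The matrix $Z^\top Z$ is invertible, and its first coordinate is decoupled from the other two. The POCS update is therefore
$$u_i\leftarrow u_i+\frac1{(Z^\top Z)_{11}}\sum_jN_{ij}R^{-2j}\big(\mathcal P_{\Theta_j}(u_i)-u_i\big),$$
where $N_{ij}$ is the multiplicity of example $(i,j)$. This is an Euler scheme for (7) with step at most $M^{-2}$. It is a convex combination of projections and the identity, so it is Fejér monotone.

By Lemma B.1 and the argument of Appendix B.3, the following holds for large $M$. If $(i,k+1)$ is observed and $(i,j)$ is not, then the limit satisfies $\langle u_i,W_j^\top g\rangle<0$ for some $g\in G(x^*)$.

Fix such an $M$. Choose $\epsilon,\delta>0$ small, applying Lemma E.1 to the non-selector columns. Then choose $\epsilon'>0$ small, applying it to all columns. There are finitely many training sets, so one choice preserves all these strict inequalities. Each gives an edge at $\bar x_{ij}$ along which the predicted cost decreases. Feasibility of the full list of examples is also preserved, so the distribution is noiseless.

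**The error.** For general $d$, use $\lfloor d/3\rfloor$ copies of the examples on disjoint triples of features. POCS treats the copies separately. There are now $p'=k\lfloor d/3\rfloor$ blocks with $k$ items each. Give each of these items probability $q=\min\{1/(2p'k),1/(2N)\}$. Divide the remaining probability equally among the examples $(i,k+1)$ and the extra examples. Each of those receives at least $1/(8p')$.

An item is unobserved with probability at least $1/2$. The model then errs on it provided that four specified examples are observed. Since $N\ge dm\ge24p'$, this has conditional probability at least $1-4e^{-3}>1/2$. Thus (12) holds, with $p'k=\Omega(dm^2)$. ∎
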